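# A derivative-free Levenberg-Marquardt method for linear inequality constrained nonlinear systems with few inactive constraints under local error bound conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many function values are needed to solve a nonlinear system in $n$ unknowns subject to $Ax\ge b$, when $A$ has rank $n$ and every nearby solution has at most $s\le n$ inactive constraints. We assume a Lipschitz Jacobian, a local error bound with a known ratio $\kappa$ of Jacobian norm to error bound constant, and a good starting point. The Jacobian may be dense and the solutions need not be isolated. For fixed $\kappa$, a randomized Levenberg-Marquardt method reduces the residual by a factor $\varepsilon$, with any fixed probability below one, using $O(s\ln(\mathrm{e}n/s)\log\log(2/\varepsilon))$ exact function values at feasible points. The bound does not depend on the number or conditioning of the constraints. In the worst case over polyhedra, the order $s\ln(\mathrm{e}n/s)$ is necessary even to halve the residual, and deterministic methods need more than $n/2$ values already for $s=1$. For general polyhedra, only function values are counted. For nonnegativity constraints, all subproblems reduce to sorting and convex programming.

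*Keywords:* derivative-free optimization, Levenberg-Marquardt method, system of nonlinear equations, local error bound, evaluation complexity

*MSC:* 65H10, 65K05, 90C56

## 1. Introduction

We study the problem
$$(P)\qquad F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid Ax\ge b\},$$
where $A\in\mathbf R^{l\times n}$ and $b$ are known, and the continuous map $F:\Omega\to\mathbf R^q$ is available only through its exact values. A point $x_0$ with $Ax_0>b$ is given. In mixture and network flow models, for example, most of the constraints may be active at a solution, but it is not known which ones.

Levenberg-Marquardt methods converge quadratically under a local error bound, both without constraints [18] and with convex constraints [10]. Zhang and Conn [19] analysed the local convergence of a derivative-free version that interpolates each component of $F$. Wang and Zhu [17] combined such models with affine scaling to treat (P). These derivative-free methods use at least $n+1$ sample points, and [17] proposes $2n+1$.

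The scaling in [17] suggests that this may be too many. It is built on the matrix $I-A^T(AA^T+D)^{-1}A$, where $D=\mathrm{diag}\{Ax-b\}$, and this matrix annihilates the normal of every active constraint. If $A$ has rank $n$ and only $s$ constraints are inactive, the scaled gradient therefore involves at most $s$ directions, although the model is sampled in all $n$. We ask whether **fast local convergence is possible at a cost governed by $s$ instead of $n$.**

Without constraints, order $n$ values are necessary even for orthogonal linear systems, as Dereziński, Epperly and Meyer [6] proved. Known savings come from several sources. Random subspace methods [4] lower the cost of one iteration. The methods of [3, 8] assume sparse or compressible derivatives. The closest work is that of de Vazelhes et al. [7], who minimize a restricted strongly convex function over sparse vectors without assuming sparse gradients. Their method converges linearly and samples afresh at each iteration, so its cost is proportional to $\log(1/\varepsilon)$. We know of no earlier bound that combines a $\log\log(1/\varepsilon)$ rate with a total cost sublinear in $n$ for a general Jacobian.

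Our results are as follows. Suppose that $A$ has rank $n$ and that, near $x_0$, the Jacobian is Lipschitz with $\|F'\|\le L$, the error bound $\|F(x)\|\ge\rho\,\mathrm{dist}(x,X^*)$ holds on $\Omega$, and all solutions have at most $s$ inactive constraints, where $1\le s\le n$. Suppose also that $s,\rho,L$ are known and that $\|F(x_0)\|$ is small in the sense of Assumption 4.1. Put $\kappa=L/\rho$.

- With probability at least $1-\beta$, our method finds $x\in\Omega$ with $\|F(x)\|\le\varepsilon\|F(x_0)\|$ after at most
$$C\kappa^7\Big(s\ln\frac{\mathrm en}{s}+\ln\frac1\beta\Big)+Cs\ln\frac{\mathrm en}{s}\,\log\log\frac2\varepsilon \tag{1.1}$$
evaluations, all at feasible points (Corollary 5.4). No constraint qualification, strict complementarity or Hoffman constant of $A$ is involved.
- For $\Omega=\mathbf R^n_+$, a variant needs at most $C\kappa^7(s\ln(\mathrm en)+\ln(1/\beta))+Cs\log\log(2/\varepsilon)$ evaluations and does not enumerate faces (Theorem 5.5).
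- For $\kappa=4$, deterministic methods need more than $n/2$ evaluations to halve the residual, even when $s=1$. On a suitable cone, randomized methods need order $s\ln(\mathrm en/s)$ (Theorems 6.1 and 6.2).

The method uses one low-rank Jacobian model for the whole run, together with a hierarchy of secant models. It converges quickly without having to identify the active face.

Several ingredients are borrowed. Iterated projection onto a union of subspaces is used in [2], and compression of gradients according to Gaussian width in [11]. The face weights follow the weighted majority method [13]. Determinant arguments like Lemma 2.2 occur in [1, 9]. Lemma 2.1 is a zero-pattern count of the kind studied in [14]. The lower bounds adapt a null space argument from [5] and the random rotation argument of [6].

Section 2 introduces the models and Section 3 states the algorithm. Section 4 proves linear convergence of the basic step. Section 5 establishes the fast rate and the evaluation bounds. Section 6 contains the examples that give the lower bounds.

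**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $B(x,r)$ is a closed ball, and $\log=\log_2$. The solution set of (P) is $X^*$, and $\bar x$ denotes a solution nearest to $x$. The set of nearest points to $x$ in a closed set $\Sigma$ is $P_\Sigma(x)$. For a convex set $G$, $G^0$ is the linear space parallel to its affine hull. The letters $C,c$ denote positive absolute constants.

## 2. Model properties

Let $\mathcal G$ be a known family of $M$ nonempty faces of $\Omega$, each of dimension at most $k$, where $k\ge1$. Put
$$\Sigma=\bigcup_{G\in\mathcal G}G,\qquad \nu=k+\ln M .$$
The main example is the family $\mathcal G_s$ of faces whose relative interior points have at most $s$ inactive constraints.

**Lemma 2.1** If $A$ has rank $n$ and $1\le s\le n$, then $\mathcal G_s$ has at most $\binom{n+s}{s}$ members, each of dimension at most $s$. Hence, with $k=s$, we have $\nu\le3s\ln(\mathrm en/s)$.

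**Proof** Deleting at most $s$ rows of $A$ leaves rank at least $n-s$, which gives the dimension bound.

For the count, consider finitely many affine functions $\ell_i$ on an affine space of dimension $n$. We show by induction on $n+s$ that at most $\binom{n+s}s$ sets of the form $\{i\mid\ell_i(x)\ne0\}$ have size at most $s$. This is clear if $n=0$, if $s=0$, or if all $\ell_i$ vanish identically.

Otherwise, let $\ell_1\not\equiv0$. The sets that omit $1$ come from $\{\ell_1=0\}$, which is empty or has dimension $n-1$. There are at most $\binom{n-1+s}s$ of them. Deleting $\ell_1$ shows that at most $\binom{n+s-1}{s-1}$ sets contain $1$. These two bounds add up to $\binom{n+s}s\le(2\mathrm en/s)^s$. $\square$

Given $L\ge\rho>0$ and $r_0=\|F(x_0)\|>0$, define
$$\kappa=L/\rho,\qquad \Gamma=16\kappa^2,\qquad \Delta=4\Gamma r_0/\rho,\qquad \mathcal N=\Omega\cap B(x_0,\Delta).$$
Dividing $F$ by $\rho$ changes neither $\kappa$ nor $\Delta$. The algorithm and the proofs in Sections 2–5 are therefore written for $\rho=1$ and $L=\kappa$.

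The first model is built once. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_m\in\mathbf R^n$. Choose $h>0$ so that $x_0+h\xi_i\in\mathcal N$ and $h\|\xi_i\|^3\le\Delta$ for all $i$, and set
$$\hat J=\frac1m\sum_{i=1}^m\frac{F(x_0+h\xi_i)-F(x_0)}h\,\xi_i^T. \tag{2.1}$$

The other models are secant models, whose directions are the columns of a matrix $U$. We measure how well these columns represent a vector $u$ by
$$\delta_\eta(u;U)^2=\min_c\big\{\|u-Uc\|^2+\eta^2\|c\|^2\big\}.$$
Deleting columns of $U$ can only increase this quantity.

**Lemma 2.2** Let $0<\theta<1$ and $\eta=\theta^2$. Suppose that $u_1,\dots,u_t\in B(0,1)$ lie within distance $\eta$ of one subspace of dimension at most $k$, and that
$$\delta_\eta(u_i;[u_1,\dots,u_{i-1}])^2\ge8\eta^2/\theta\qquad(i=1,\dots,t).$$
Then $t\le4k$.

**Proof** Let $U=[u_1,\dots,u_t]$. Gram-Schmidt orthogonalization of the vectors $(u_i/\eta,e_i)\in\mathbf R^{n+t}$ gives
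$$\det(I+\eta^{-2}U^TU)=\prod_{i=1}^t\big(1+\eta^{-2}\delta_\eta(u_i;[u_1,\dots,u_{i-1}])^2\big)\ge(8/\theta)^t .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $U^TU$. Their sum is at most $t$. Also $\sum_{i>k}\lambda_i\le t\eta^2$, because $U$ is within Frobenius distance $\sqrt t\,\eta$ of a matrix of rank at most $k$. The determinant is thus at most
$$\eta^{-2k}\prod_{i\le k}(1+\lambda_i)\prod_{i>k}(1+\lambda_i/\eta^2)\le\theta^{-4k}\mathrm e^{2t}.$$
Since $\mathrm e^2<8$, we obtain $t\le4k$. $\square$

For a bounded set $S$, let $\omega(S)=\mathbf E\sup_{v\in S}\xi_1^Tv$ be its Gaussian width. We use the following matrix deviation inequality.

**Lemma 2.3** [12] Let $H=m^{-1}\sum_i\xi_i\xi_i^T$, $S\subseteq B(0,2)$ and $\beta\in(0,1)$. With probability at least $1-\beta$,
$$\sup_{v\in S}\big|(v^THv)^{1/2}-\|v\|\big|\le C\,\frac{\omega(S)+\sqrt{\ln(2/\beta)}}{\sqrt m}.$$

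## 3. The algorithm

The algorithm calls procedures $\mathrm{LM}_j$, $j=0,1,\dots$, where $\mathrm{LM}_j$ reduces the residual by a factor $\theta_j$. It stops if it ever evaluates a zero of $F$.

**Initialization Step**

Let $\theta_0=2^{-n_0}$, where $n_0$ is the least integer with $\theta_0\le10^{-7}\kappa^{-6}$. For $j\ge0$, put
$$\theta_{j+1}=\theta_j^2,\qquad\eta_j=\theta_j^2,\qquad\Gamma_j=(3-2^{-j})\Gamma .$$
Given $\beta\in(0,1)$, set
$$\tau=\lceil5\kappa^2\ln(4\kappa)\rceil,\qquad K=\lfloor7k+3\ln M\rfloor+1,\qquad m=\lceil C_0\kappa^4(\tau\nu+\ln(2/\beta))\rceil,$$
where $C_0$ is the absolute constant of Lemma 4.1. Compute $\hat J$ by (2.1).

Each level $j\ge1$ has matrices $U_j,Y_j$, initially without columns, and weights $w_j(G)=1$ for $G\in\mathcal G$. These are kept from one call to the next.

**Main Step**

Start from $x_0$. In stage $0$, apply $\mathrm{LM}_0$ successively $K+4$ times. In stage $j=1,2,\dots$, apply $\mathrm{LM}_j$ twice. Every application starts from the output of the preceding one.

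**Procedure $\mathrm{HALVE}(x)$**

Choose $y_0\in P_\Sigma(x)$. For $t=0,\dots,\tau-1$, choose
$$z_t\in P_\Sigma\big(y_t-\hat J^TF(y_t)\big),\qquad y_{t+1}=y_t+\frac{z_t-y_t}{2\kappa^2}.$$
Evaluate $F(y_\tau)$ and return $y_\tau$.

**Procedure $\mathrm{LM}_0(x)$**

Apply HALVE successively $n_0$ times.

**Procedure $\mathrm{LM}_j(x)$, $j\ge1$**

1. Put $r=\|F(x)\|$, $R=\Gamma_jr$ and $Q=\Omega\cap B(x,R)$. For $v\in Q$, let
$$\mathcal G(v)=\{G\in\mathcal G\mid\mathrm{dist}(v,G)\le\eta_jR\}.$$
Choose $p\in Q$ for which $\mathcal G(p)$ has the largest total $w_j$-weight. Evaluate $F(p)$.

2. Find a minimizer $(v,c)$, with $v\in Q$, of the Levenberg-Marquardt model
$$\psi(v,c)=\|F(p)+Y_jc\|^2+\kappa^2\|v-p-U_jc\|^2+\kappa^2\eta_j^2\|c\|^2. \tag{3.1}$$
Evaluate $F(v)$. If $\|F(v)\|\le\theta_jr$, return $v$.

3. Otherwise the call is a *failure*. Starting from $x$, apply $\mathrm{LM}_{j-1}$ successively five times, and let $z$ be the result.

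4. Append $(z-p)/(2R)$ to $U_j$ and $(F(z)-F(p))/(2R)$ to $Y_j$. Set $w_j(G)=0$ for $G\notin\mathcal G(z)$, and halve $w_j(G)$ for $G\in\mathcal G(z)\cap\mathcal G(p)$. Return $z$.

**Remark 1** Apart from the calls in Step 3, a call of $\mathrm{LM}_j$ with $j\ge1$ costs two evaluations. A call of HALVE costs $\tau+1$.

**Remark 2** Subproblem (3.1) is convex. The projection $P_\Sigma$ and Step 1 use no values of $F$, but for a general polyhedron their arithmetic cost may be exponential. Theorem 5.5 removes this difficulty for $\Omega=\mathbf R^n_+$.

## 4. Model properties and linear convergence

We make three assumptions, stated here for general $\rho$.

**Assumption 4.1** $F$ is continuously differentiable on $\mathcal N$, where $\|F'(x)\|\le L$ and $\|F'(x)-F'(y)\|\le L_1\|x-y\|$. Moreover, $L_1\Delta\le\rho/32$.

**Assumption 4.2** $X^*\neq\emptyset$, and $\|F(x)\|\ge\rho\,\mathrm{dist}(x,X^*)$ for all $x\in\mathcal N$.

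**Assumption 4.3** $X^*\cap\mathcal N\subseteq\Sigma$.

The condition $L_1\Delta\le\rho/32$ says that $r_0$ is small. It does not involve $n$ or $A$, and it is automatic for affine $F$. The scaled gradient error bound of [17] implies an error bound as in Assumption 4.2, because the scaled gradient is bounded by a multiple of $\|F(x)\|$.

Let $\rho=1$ again, and put $J=F'(x_0)$. For $y,z\in\mathcal N$, let $\bar J(y,z)$ be the average of $F'$ over the segment $[y,z]$. Then
$$F(y)-F(z)=\bar J(y,z)(y-z),\qquad\|\bar J(y,z)\|\le\kappa,\qquad\|\bar J(y,z)-J\|\le\tfrac1{32}. \tag{4.1}$$
Let $\mathcal E$ consist of the affine hulls of unions of at most $\tau+1$ members of $\mathcal G$. It has at most $M^{\tau+1}$ members, each of dimension at most $(\tau+1)(k+1)$.

**Lemma 4.1** Let Assumptions 4.1–4.3 hold, and let $C_0$ be a sufficiently large absolute constant. With probability at least $1-\beta$,
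$$|F(y)^T(\hat J-J)d|\le\tfrac1{32}\|F(y)\|\,\|d\| \tag{4.2}$$
holds simultaneously for all $E,E'\in\mathcal E$, all $y$ with $y,\bar y\in E\cap\mathcal N$, and all $d\in(E')^0$.

**Proof** Define
$$S_1=\bigcup_{E\in\mathcal E}\{\kappa^{-2}J^T\bar J(y,z)u\mid y,z\in E\cap\mathcal N,\ u\in E^0,\ \|u\|\le1\},\qquad S_2=\bigcup_{E\in\mathcal E}E^0\cap B(0,1).$$
Both sets are symmetric and lie in the unit ball.

Fix $E$ and a point $y_E\in E\cap\mathcal N$. Write $y=y_E+2\Delta y'$ and $z=y_E+2\Delta z'$, so that $y',z'\in E^0\cap B(0,1)$. Since $L_1\Delta\le1$, the map $(y',z',u)\mapsto\kappa^{-2}J^T\bar J(y,z)u$ is $\sqrt3$-Lipschitz. By the Sudakov-Fernique inequality [16], its image has width at most $C\sqrt{\dim E}$. The same bound holds for $E^0\cap B(0,1)$.

By Gaussian concentration [16], the width of a union of $N$ subsets of the unit ball exceeds the largest of their widths by at most $\sqrt{2\ln N}$. Hence $\omega(S_1+S_2)\le C\sqrt{\tau\nu}$.

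Put $\sigma=1/(160\kappa^2)$. By Lemma 2.3 and the choice of $m$, with probability at least $1-\beta$ we have $|(v^THv)^{1/2}-\|v\||\le\sigma$ on $S_1+S_2$. Then $|v^T(H-I)v|\le5\sigma$ on this set, and polarization gives
$$|v_1^T(H-I)v_2|\le\frac{5\sigma}2=\frac1{64\kappa^2}\qquad(v_1\in S_1,\ v_2\in S_2).$$
Now $F(y)=\bar J(y,\bar y)(y-\bar y)$ and $\|y-\bar y\|\le\|F(y)\|$, so $J^TF(y)\in\kappa^2\|F(y)\|S_1$. Therefore
$$|F(y)^TJ(H-I)d|\le\tfrac1{64}\|F(y)\|\|d\|.$$
Finally, Taylor's formula and the choice of $h$ give $\|\hat J-JH\|\le L_1\Delta/2\le1/64$. Adding the two estimates proves (4.2). $\square$

The rest of the convergence analysis is deterministic and takes place on the event of Lemma 4.1. For $x\in\Omega$, write
$$B_x=B(x,4\Gamma\|F(x)\|),$$
and call $x$ *admissible* if $B_x\subseteq B_{x_0}=B(x_0,\Delta)$. For admissible $x$, we have $\bar x\in B_x$ and hence $\bar x\in\Sigma$.

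**Lemma 4.2** Let $x$ be admissible and $r=\|F(x)\|$. All points $y_t$ in $\mathrm{HALVE}(x)$ lie in $\Omega\cap B(x,\Gamma r)$, and $\|F(y_\tau)\|\le r/2$.

**Proof** Since $\bar x\in\Sigma$, we have $\|y_0-x\|\le r$ and $\|F(y_0)\|\le2\kappa r$. Put $\lambda=1-1/(5\kappa^2)$. We prove by induction that
$$\|F(y_t)\|\le2\kappa r\lambda^t,\qquad\|y_t-x\|\le r+3r\sum_{i<t}\lambda^i\le\Gamma r. \tag{4.3}$$

Suppose (4.3) holds for some $t<\tau$. Write $f=F(y_t)$, $\varphi=\|f\|$, $\bar d=\bar y_t-y_t$ and $d=z_t-y_t$. Then $\|\bar d\|\le\varphi$, so $\bar y_t\in B_x$ and $\bar y_t\in\Sigma$. The point $y_t$ is a convex combination of $t+1$ points of $\Sigma$. Thus (4.2) applies at $y_t$ to both $\bar d$ and $d$.

By (4.1), $\|f+J\bar d\|\le\varphi/32$, and hence $f^T\hat J\bar d\le-\frac{15}{16}\varphi^2$. The definition of $z_t$ gives
$$f^T\hat Jd+\tfrac12\|d\|^2\le f^T\hat J\bar d+\tfrac12\|\bar d\|^2\le-\tfrac7{16}\varphi^2. \tag{4.4}$$
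In particular, $\frac12\|d\|^2\le(\kappa+\frac1{32})\varphi\|d\|$, so $\|d\|\le3\kappa\varphi$. It follows that $\|y_{t+1}-y_t\|\le3r\lambda^t$, which proves the second part of (4.3) for $t+1$.

Next, (4.1), (4.2) and (4.4) yield
$$\begin{aligned}\|F(y_{t+1})\|^2&\le\varphi^2+\kappa^{-2}\big(f^T\hat Jd+\tfrac1{16}\varphi\|d\|+\tfrac14\|d\|^2\big)\\&\le\varphi^2+\kappa^{-2}\big(f^T\hat Jd+\tfrac12\|d\|^2+\tfrac1{256}\varphi^2\big)\\&\le\Big(1-\frac{111}{256\kappa^2}\Big)\varphi^2\le\lambda^2\varphi^2 .\end{aligned}$$
This completes the induction. The choice of $\tau$ gives $2\kappa\lambda^\tau\le1/2$. $\square$

**Lemma 4.3** Let $x$ be admissible and $r=\|F(x)\|$. Then $\mathrm{LM}_j(x)$ evaluates $F$ only in $\Omega\cap B(x,\Gamma_jr)$. It returns a point $x'$ with $\|F(x')\|\le\theta_jr$ and $B_{x'}\subseteq B_x$. In a failure, $z\in Q$ and
$$\|F(z)\|\le\theta_{j-1}\eta_jr. \tag{4.5}$$

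**Proof** By Lemma 4.2, the output $y$ of $\mathrm{HALVE}(x)$ satisfies $B_y\subseteq B_x$. Successive halvings thus stay within $2\Gamma r=\Gamma_0r$ of $x$, which settles $j=0$.

Let $j\ge1$. The points $p$ and $v$ lie in $Q$. By induction, the calls in Step 3 stay within $\Gamma_{j-1}r/(1-\theta_{j-1})$ of $x$. This is at most $\Gamma_jr$, because $3\theta_{j-1}\le2^{-j}$. They give $\|F(z)\|\le\theta_{j-1}^5r$, which is (4.5).

So every returned point $x'$ satisfies $\|F(x')\|\le\theta_jr$. Also $\|x'-x\|+4\Gamma\|F(x')\|\le(3+4\theta_0)\Gamma r\le4\Gamma r$, so $B_{x'}\subseteq B_x$. $\square$

Call the most recently returned point, at any level, the *current point*. Every call starts from the current point. By Lemmas 4.2 and 4.3, the balls $B_x$ of successive current points are nested.

## 5. Local convergence

Let $x^{(j)}$ be the current point at the start of stage $j\ge1$. Since $\eta_1=\theta_0^4$ and $\eta_{j+1}=\theta_j^2\eta_j$, Lemma 4.3 gives
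$$\|F(x^{(j)})\|\le\theta_0^K\eta_jr_0. \tag{5.1}$$
It remains to bound the number of failures. We first show that each failure supplies a direction that the secant model represents poorly. In the next two lemmas, we fix $j\ge1$ and drop the subscript from $\theta_j,\eta_j,U_j,Y_j,w_j$.

**Lemma 5.1** Consider a failure of $\mathrm{LM}_j$ that reaches Step 4, and suppose that $U$ has at most $K$ columns before the update. Then $u=(z-p)/(2R)$ satisfies $\|u\|\le1$ and $\delta_\eta(u;U)^2\ge8\eta^2/\theta$.

**Proof** Since $p,z\in Q$, we have $\|u\|\le1$. The same holds for all columns of $U$.

All calls of level $j$ occur in stage $j$ or later. Their sets $Q$ therefore lie in $B_{x^{(j)}}$, whose radius is at most $\theta_0^K\eta\Delta$ by (5.1). Any two Jacobians at feasible points of this ball differ by at most $\theta_0^K\eta/16$. Since $R\le48\kappa^2r$, it follows that
$$\|Y-F'(p)U\|\le\sqrt K\,\theta_0^K\eta/16\le\eta,\qquad\|F(v')-F(p)-F'(p)(v'-p)\|\le\eta r\quad(v'\in Q).$$
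Consequently, for all $v'\in Q$ and all $c'$,
$$\|F(v')-F(p)-Yc'\|\le\eta r+\kappa\|v'-p-Uc'\|+\kappa\eta\|c'\|. \tag{5.2}$$
Let $\psi_*$ be the minimum in Step 2. Applying (5.2) at the minimizer gives $\|F(v)\|\le\sqrt{3\psi_*}+\eta r$.

Put $\delta=\delta_\eta(u;U)$, let $c_*$ attain the minimum that defines it, and take $(v',c')=(z,2Rc_*)$. The last two terms of $\psi(v',c')$ add up to $(2\kappa R\delta)^2$. By (5.2) and (4.5),
$$\|F(p)+Yc'\|\le2\eta r+2\sqrt2\,\kappa R\delta .$$
Hence $\sqrt{\psi_*}\le2\eta r+5\kappa R\delta$. Since the call fails,
$$\theta r<\|F(v)\|\le5\eta r+9\kappa R\delta\le\tfrac12\theta r+432\kappa^3r\delta .$$
Thus $\delta>\theta/(864\kappa^3)$. Using $\eta=\theta^2$ and $\theta\le10^{-7}\kappa^{-6}$, we obtain $\delta^2/\eta^2\ge8/\theta$. $\square$

The next lemma is the main step. The choice of $p$ ensures that every failure removes a fixed fraction of the total weight. On the other hand, a face that contains a solution near the current point can lose weight only $4k$ times.

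**Lemma 5.2** During the whole run, fewer than $K$ failures of level $j$ are completed.

**Proof** Suppose that $K$ failures are completed, and let $p_i,z_i,r_i,R_i$, $i=1,\dots,K$, be the data of the first $K$. Lemma 5.1 applies to each of them.

Consider one weight update. Let $W$ and $W'$ be the total weights before and after it, and let $W_p$ be the weight of $\mathcal G(p)$ before it. Only faces in $\mathcal G(z)$ keep positive weight. Since $z\in Q$, the choice of $p$ gives $W'\le W_p$. Every face in $\mathcal G(p)$ loses at least half of its weight, so $W'\le W-W_p/2$. Together these inequalities give $W'\le\frac23W$. After $K$ failures, the total weight is at most $(2/3)^KM$.

Choose $G^*\in\mathcal G$ containing $\bar z_K$. By nesting, $\bar z_K\in B_{z_K}\subseteq B_{z_i}$ for all $i\le K$. Hence (4.5) gives
$$\mathrm{dist}(z_i,G^*)\le4\Gamma\theta_{j-1}\eta r_i\le\eta R_i. \tag{5.3}$$
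So the weight of $G^*$ is not set to zero in any of these updates.

This weight is halved only when $\mathrm{dist}(p_i,G^*)\le\eta R_i$ as well. In that case $(z_i-p_i)/(2R_i)$ is within $\eta$ of $(G^*)^0$. By Lemmas 5.1 and 2.2, applied to this subsequence of columns, there are at most $4k$ such indices. Therefore
$$2^{-4k}\le(2/3)^KM .$$
This implies $K\le7k+3\ln M$, contrary to the definition of $K$. $\square$

Let $N(\varepsilon)$ be the number of evaluations until a point with $\|F(x)\|\le\varepsilon r_0$ is found.

**Theorem 5.3** Under Assumptions 4.1–4.3, the following statements hold with probability at least $1-\beta$.

(a) All evaluation points lie in $\mathcal N$. Either the algorithm stops at a solution, or $x^{(j)}$ converges R-quadratically to some $x^*\in X^*$.

(b) For all $\varepsilon\in(0,1/2]$,
$$N(\varepsilon)\le C\kappa^7\big(\nu+\ln(1/\beta)\big)+C\nu\log\log(2/\varepsilon).$$

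(c) As $\varepsilon\to0$, $N(\varepsilon)\le(40k+4)\log\log(2/\varepsilon)+O(1)$, where the $O(1)$ term may depend on the problem and the run.

**Proof** (a) Feasibility follows from (2.1) and Lemma 4.3. If the algorithm does not stop, the balls $B_{x^{(j)}}$ are nested, and by (5.1) their radii are at most $\eta_j\Delta=\theta_0^{2^{j+1}}\Delta$. They shrink to a point $x^*$, which is a solution by continuity.

(b) By (5.1), the required accuracy is reached by the end of stage $j_\varepsilon=\lceil\log\log(2/\varepsilon)\rceil$. Only one call of each level is active at a time, so Lemma 5.2 shows that at most $K$ failures are begun at each level.

Consequently, $\mathrm{LM}_j$ is called at most $5K+2$ times for $j\ge1$, and $\mathrm{LM}_0$ at most $6K+4$ times. By Remark 1,
$$N(\varepsilon)\le1+m+(6K+4)n_0(\tau+1)+2(5K+2)j_\varepsilon. \tag{5.4}$$
Now use $K\le8\nu$, $n_0\le C\ln(2\kappa)$ and $\tau\le C\kappa^2\ln(2\kappa)$.

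(c) We may assume that the algorithm does not stop. Let $\mathcal G^*$ be the nonempty family of members of $\mathcal G$ that contain $x^*$. The other members have positive distance from $x^*$. Thus, for all large $j$, every call of level $j$ has $\mathcal G(v)\subseteq\mathcal G^*$ for all $v\in Q$.

In a failure at such a level, $x^*\in B_z$, so $\mathcal G(z)=\mathcal G^*$ as in (5.3). All members of $\mathcal G^*$ therefore keep positive weight, and the choice of $p$ forces $\mathcal G(p)=\mathcal G^*$. By Lemmas 5.1 and 2.2, there are at most $4k$ failures at that level.

Hence every sufficiently high level costs at most $2(20k+2)$ evaluations. The finitely many remaining levels have bounded total cost. $\square$

Taking $\mathcal G=\mathcal G_s$ and using Lemma 2.1, we obtain the result announced in the introduction.

**Corollary 5.4** Let $A$ have rank $n$, let Assumptions 4.1 and 4.2 hold, and suppose that every solution in $\mathcal N$ has at most $s$ inactive constraints, where $1\le s\le n$. With probability at least $1-\beta$, $N(\varepsilon)$ is bounded by (1.1) for all $\varepsilon\in(0,1/2]$.

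We now turn to $\Omega=\mathbf R^n_+$. Let $G_I$ be the face of nonnegative vectors supported in $I$, and take $\mathcal G=\{G_I\mid|I|=s\}$ and $k=s$. A point of $P_\Sigma(y)$ is obtained by keeping the $s$ largest entries of $\max\{y,0\}$.

We make the following changes to the algorithm.

- Take $K=5s+1$, and let $n_0$ be the least integer with $\theta_0\le10^{-7}\kappa^{-6}s^{-1/2}$.
- Omit the weights. In Step 1, put $I(x)=\{i\mid x_i>4\Gamma\|F(x)\|\}$. Obtain $p$ by moving from $x$ towards its projection on $G_{I(x)}$, stopping at that projection or after distance $R$.

Each subproblem is now a sort or the convex problem (3.1).

**Theorem 5.5** Let $\Omega=\mathbf R^n_+$, let Assumptions 4.1 and 4.2 hold, and suppose that every solution in $\mathcal N$ has at most $s$ nonzero entries, where $1\le s\le n$. With probability at least $1-\beta$, the modified algorithm satisfies Theorem 5.3(a) and
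$$N(\varepsilon)\le C\kappa^7\big(s\ln(\mathrm en)+\ln(1/\beta)\big)+Cs\log\log(2/\varepsilon)\qquad(0<\varepsilon\le1/2).$$

**Proof** Only Lemma 5.2 needs a new proof. The set $I(x)$ consists of the coordinates that are positive throughout $B_x$. Hence it is nondecreasing along the current points. It is contained in the support of $\bar x$, so it has at most $s$ elements. At each level, therefore, at most $s$ failures have $I(z)\ne I(x)$.

Consider a failure with $I(z)=I(x)=I$. Split the coordinates outside $I$ according to whether they belong to the support of $\bar z$. Together with (4.5), this gives
$$\mathrm{dist}(z,G_I)\le(4\Gamma\sqrt s+1)\|F(z)\|\le5\Gamma\sqrt s\,\theta_0\eta_jr\le\eta_jR .$$
The point $p$ minimizes the distance to $G_I$ over $Q$, so also $\mathrm{dist}(p,G_I)\le\eta_jR$. The new column of $U_j$ is thus within $\eta_j$ of $G_I^0$.

All these spaces $G_I^0$ lie in one space of dimension at most $s$, since the sets $I$ are nested. By Lemmas 5.1 and 2.2, at most $4s$ of the first $K$ failures are of this kind. So fewer than $K=5s+1$ failures are completed.

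The bound follows from (5.4), with $\nu\le2s\ln(\mathrm en/s)$ and $n_0\le C\ln(2\kappa s)$. $\square$

## 6. Examples and lower bounds

In this section, $n\ge2$, $\rho=1/\sqrt2$ and $L=2\sqrt2$, so that $\kappa=4$. A method may choose its evaluation points adaptively anywhere in $\mathbf R^n$. We count $x_0$ and the output among these points.

**Theorem 6.1** Let $\Omega=\mathbf R^n_+$, and let $x_0>0$ satisfy $\|x_0\|\le1$. For every deterministic method, there is an affine map $F$ satisfying the hypotheses of Corollary 5.4 with $s=1$ such that $\|F(x)\|>r_0/2$ at each of the first $\lfloor n/2\rfloor$ evaluation points.

**Proof** Run the method on $F_0(x)=(x,-1)\in\mathbf R^{n+1}$. Let $V$ be the span of its first $\lfloor n/2\rfloor$ points, and let $\Pi$ be the orthogonal projector onto $V^\perp$. Since $\sum_i\|\Pi e_i\|^2\ge n/2$, some $i$ has $\|\Pi e_i\|^2\ge1/2$.

Put $u=\Pi e_i/\|\Pi e_i\|^2$. Then $u^Te_i=1$ and $\|u\|^2\le2$. Define
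$$F(x)=\big(x-(u^Tx)e_i,\ u^Tx-1\big).$$
We have $F(e_i)=0$. The Jacobian $J$ of $F$ satisfies $\|d\|\le\sqrt2\|Jd\|$ by the triangle inequality, and
$$\|Jd\|^2=\|d\|^2-2(u^Td)d_i+2(u^Td)^2\le8\|d\|^2 .$$
So the hypotheses hold. Since $F=F_0$ on $V$, the method generates the same points for $F$. Their residuals are at least $1$, whereas $r_0\le\sqrt2$. $\square$

**Theorem 6.2** For every $1\le s\le n$, there are a nonsingular $A\in\mathbf R^{n\times n}$ and a point $x_0$ with $Ax_0>0$ that have the following property for $\Omega=\{x\mid Ax\ge0\}$. Suppose that a randomized method, for every $F$ satisfying the hypotheses of Corollary 5.4, finds a point with $\|F(x)\|\le r_0/2$ within $N$ evaluations with probability at least $1/2$. Then $N\ge cs\ln(\mathrm en/s)$.

**Proof** Let $\gamma\in(0,1/3)$ be a small absolute constant, fixed below. We first construct the cone. Put
$$s'=\min\{s,\lfloor n/2\rfloor\},\qquad t=\max\Big\{1,\Big\lfloor\frac{\ln(n/s')}{\ln(5/\gamma)}\Big\rfloor\Big\},\qquad n_1=s't .$$
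Then $cs\ln(\mathrm en/s)\le n_1\le n$.

Let $E\subseteq\mathbf R^n$ be an orthogonal sum of $s'$ subspaces of dimension $t$. The unit sphere of each summand has a $(\gamma/2)$-net with at most $n/s'$ points. Indeed, two points suffice if $t=1$, and $(5/\gamma)^t$ points suffice in general.

List all net points, with repetitions if necessary, as $n$ vectors. Perturb each by at most $\gamma/(2\sqrt s)$ to make them linearly independent, and take the resulting vectors as the columns of $A^{-1}$.

Given a unit vector $z\in E$, approximate its component in each summand by a nonnegative multiple of one column. This produces $x^*\in\Omega$ with at most $s$ inactive constraints and $\|x^*-z\|\le\gamma$. Choose $x_0$ with $Ax_0>0$ and $\|x_0\|\le1/4$.

Next we construct the maps. Let $\chi$ be a smooth radial function that equals $1$ on $B(0,1/3)$ and $0$ outside $B(0,2/3)$. Its gradient and Hessian can be bounded by an absolute constant. For an orthogonal matrix $W$, define
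$$F(x)=W\big(x-z-\chi(x-z)(x^*-z)\big).$$
Then $F(x^*)=0$, $\|F'(x)-W\|\le C\gamma$, and $F'$ is $C\gamma$-Lipschitz. Also $r_0=\|x_0-z\|\le5/4$, so $\Delta$ is bounded by an absolute constant. Thus the hypotheses of Corollary 5.4 hold once $\gamma$ is small enough.

Outside $B(z,2/3)$, we have $F(x)=W(x-z)$ and $\|F(x)\|>r_0/2$. To succeed, the method must therefore enter this ball. Until it does so, it behaves as it would on $F_0(x)=W(x-z)$.

Take $z$ uniform on the unit sphere of $E$, and take $W$ independent and Haar distributed. Let $v_1,\dots,v_N$ be the evaluation points for $F_0$. We may assume $N\le n_1$.

Condition on $z$ and on the earlier answers. The answer $W(v_i-z)$ is a linear combination of the earlier answers plus a uniformly directed vector orthogonal to them. The coefficients, and the length of that vector, depend only on the Gram matrix of $v_1-z,\dots,v_i-z$. The run can therefore be simulated from the numbers $z^Tv_i$ and from random numbers independent of $z$.

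In this simulation, orthonormalize the projections of $v_1,\dots,v_N$ onto $E$ to obtain $u_1,\dots,u_N\in E$. Whenever no new direction appears, insert an arbitrary new one. Each $u_i$ depends on $z$ only through $z^Tu_1,\dots,z^Tu_{i-1}$.

By rotation invariance, $(z^Tu_1,\dots,z^Tu_N)$ has the distribution of the first $N$ coordinates of a uniform unit vector in $\mathbf R^{n_1}$. Hence $\mathbf E\sum_i(z^Tu_i)^2=N/n_1$. If some $v_i$ lies in $B(z,2/3)$, this sum is at least $5/9$. Markov's inequality gives $1/2\le9N/(5n_1)$, so $N\ge5n_1/18$. $\square$

## 7. Final conclusions

Under a local error bound, and near solutions with at most $s$ inactive constraints, the $n+1$ samples of a full interpolation model are not needed. For $\kappa=4$, or any larger fixed $\kappa$, the worst-case randomized cost of halving the residual has the exact order $s\ln(\mathrm en/s)$. Accuracy $\varepsilon$ costs at most a further factor of order $\log\log(2/\varepsilon)$. Randomization is essential, since deterministic methods need order $n$ evaluations even for $s=1$.

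The lower bound in Theorem 6.2 concerns a worst-case cone and a fixed reduction factor. We have not shown that the second term of (1.1) needs the factor $\ln(\mathrm en/s)$. Theorem 5.3(c) removes it asymptotically, and Theorem 5.5 removes it for nonnegativity constraints. The constants and the power of $\kappa$ have not been optimized, and no numerical performance is claimed.
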